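# Saturated tracking without an input margin: an exact condition for uniform tracking in linear systems, with application to a quadcopter

Claude

*Autonomous unpublished manuscript*

**Abstract.** Saturated tracking controllers are normally certified for references whose input keeps a fixed distance from the constraints. Aggressive flatness-based trajectories have no such margin. This paper determines when the margin can be removed. The plant is linear and time-invariant, its input lies in a bounded convex set that may vary with time, and the state, the reference state and the reference input are measured. We prove that errors of any size can be corrected, uniformly in the initial time, if and only if the plant has no exponentially unstable mode and the reference leaves some input authority *on average* along the undamped modes. The condition is necessary even when the whole future is known. It is sufficient for a causal saturated linear feedback whose gains are switched by a rule depending on the plant alone. The same controller converges when the averaging windows grow as $o(t)$, and an example shows that causal tracking can be impossible when they grow linearly. For the translational model of a quadcopter whose thrust limit exceeds gravity, every feasible trajectory of bounded speed is tracked exponentially from every initial state under the exact nonconvex input constraints, even if it saturates them at all times.

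**Index Terms.** Input saturation, trajectory tracking, differential flatness, quadcopter, low-and-high gain feedback, preview.

## I. Introduction

Differential flatness turns the translational dynamics of a quadcopter into three double integrators with a coupled input constraint. Do, Blanchini and Prodan [1] use this representation to build an inexpensive controller, in which a linear command is scaled back along its ray until it is feasible. Their proof covers stabilization of an equilibrium from an invariant ellipsoid. Their experiments also follow moving references, which raises the question of which references a controller of this kind can track.

The usual guarantee requires a margin. If a fixed ball around the reference input is feasible, tracking reduces to stabilization with inputs in that ball. Assumptions of this type underlie restricted tracking for integrator chains [2], saturated output regulation [3], anti-windup design [4] and recent global quadrotor controllers [5]. They exclude bang-bang maneuvers and a circle flown at maximal tilt. Along such references, some direction of correction is unavailable at every instant, and that direction keeps changing.

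Three lines of work come close to this situation. Open-loop controllability with the origin on the boundary of the input set is described by eigenvector and support-function tests [6], [7], but the resulting inputs require knowledge of the future. For $\dot x=Ax+a(t)bu$ with a persistently exciting scalar $a(t)$, Chitour and Sigalotti [8], continuing [9], construct a stabilizing linear gain when $A$ has no eigenvalue with positive real part. Their input is unbounded and two-sided, and their gain depends on the excitation constants. Finally, for a fixed set and a bounded reference, one can follow a copy of the reference shrunk toward the origin and let the scale tend to one. This idea appears in the lion's radial strategy [10], and a related homothety is used for set points in [11]. It needs a strictly feasible trajectory, known online, at a bounded distance from the reference.

To the best of our knowledge, no exact condition for causal tracking without a margin has been given. For linear time-invariant plants with uniformly bounded convex input sets and full measurements, we:

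- characterize the references that can be tracked from errors of any size, uniformly in the initial time, and show that preview does not enlarge this class (Theorem 2);
- give one explicit controller that tracks all of them, and also those whose averaging windows grow as $o(t)$ (Theorem 1), a growth rate that cannot be relaxed in general (Proposition 9);
- treat stationary ergodic data, the time needed to catch up, and nonconvex sets (Propositions 4–6);
- apply the results to the translational quadcopter model, including a semi-global guarantee for the radial saturation of [1] on a fixed convex set (Propositions 7 and 8).

The feedback has the low-and-high gain form of [12], with the parametric Lyapunov equation of [13]. Its supervisor follows the test-and-switch principle of [14]. The main new step is a decay estimate over a time window that needs no margin at any single instant (Proposition 3).

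Section II sets up the problem and the tools. Section III gives the design and the main theorems. Section IV treats the quadcopter and the limits of causal tracking, and Section V concludes.

*Notations:* $|\cdot|$ is the Euclidean norm and $\|\cdot\|$ the induced matrix norm. $\Pi_{\mathcal X}$ is the nearest-point projection onto a closed convex set $\mathcal X$. The letters $C$ and $c$ denote positive constants that may change from line to line.

## II. Tracking model and prerequisites

### A. Quadcopter model and error dynamics in the flat output space

The model of [1], with position $\sigma\in\mathbb R^3$, can be written as
$$
\ddot\sigma=R_\psi f-g\mathbf e_3,\qquad f=T\,(\cos\phi\sin\theta,\,-\sin\phi,\,\cos\phi\cos\theta)^\top. \tag{1}
$$
Here $R_\psi$ is the rotation about the vertical unit vector $\mathbf e_3$ by the yaw angle $\psi(t)$, a given measurable signal. The input $(T,\phi,\theta)$ lies in the box $\mathcal U$ defined by $0\le T\le T_{\max}$, $|\phi|\le\phi_{\max}$, $|\theta|\le\theta_{\max}$. We assume $T_{\max}>g$ and $\phi_{\max},\theta_{\max}\in(0,\pi/2)$.

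An acceleration $v=\ddot\sigma$ is produced by an input in $\mathcal U$ exactly when $f=R_\psi^\top(v+g\mathbf e_3)$ satisfies
$$
|f|\le T_{\max},\qquad |f_1|\le f_3\tan\theta_{\max},\qquad |f_2|\le\tan\phi_{\max}\sqrt{f_1^2+f_3^2}. \tag{2}
$$
With $\xi=(\sigma,\dot\sigma)$, the dynamics are linear and the constraint on $v$ moves with the yaw. We therefore study the general system
$$
\dot\xi=A\xi+Bv,\qquad \xi\in\mathbb R^n,\quad v(t)\in\mathcal V(t)\subset\mathbb R^m. \tag{3}
$$
The map $t\mapsto\mathcal V(t)$ is measurable. Its values are nonempty, compact, convex, and contained in a fixed ball of diameter $D$. They may have empty interior. Nonconvex constraints are handled in Propositions 6 and 7.

A measurable input with $v(t)\in\mathcal V(t)$ is *admissible*. A *reference* $(\xi^{\rm ref},v^{\rm ref})$ is any solution of (3) on $[0,\infty)$ with an admissible input. The error $\eta=\xi-\xi^{\rm ref}$ obeys
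$$
\dot\eta=A\eta+Bw,\qquad w=v-v^{\rm ref}\in\mathcal W(t):=\mathcal V(t)-v^{\rm ref}(t). \tag{4}
$$
The set $\mathcal W(t)$ contains the origin, possibly on its boundary. A controller is *causal* if its input on $[0,t]$ is determined by the initial error and by the sets and the reference on $[0,t]$.

### B. Description of the input authority left by a reference

Let $h_t(q)=\max_{w\in\mathcal W(t)}q^\top w$. This function is nonnegative, positively homogeneous and $D$-Lipschitz in $q$.

An *undamped costate* is a solution of $\dot p=-A^\top p$ with $\|p\|_\infty:=\sup_{t\in\mathbb R}|p(t)|<\infty$. These solutions form a finite-dimensional space that is invariant under time shifts. Along (4),
$$
\tfrac{d}{dt}\,p^\top\eta=p^\top Bw\le h_t(B^\top p). \tag{5}
$$
We define the *slack* on $[a,b]$ by
$$
S(a,b)=\min_{\|p\|_\infty=1}\int_a^b h_t\big(B^\top p(t)\big)\,dt,
$$
with $S=+\infty$ if there is no nonzero undamped costate. The slack is nonnegative and superadditive over adjacent intervals.

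**Definition 1.** Let $\delta>0$ and let $\tau:[0,\infty)\to[1,\infty)$ be nondecreasing. The reference has *slack $\delta$ on windows $\tau$* if
$$
S(a,b)\ge\delta\,(b-a)\qquad\text{whenever } a\ge0 \text{ and } b-a\ge\tau(b). \tag{6}
$$
The slack is *uniform* if (6) holds for some $\delta>0$ and a constant $\tau$.

To verify (6), it suffices to find a nondecreasing $r$ with
$$
S(a,b)\ge2\delta(b-a)-r(b)\qquad(0\le a\le b), \tag{7}
$$
and to take $\tau=\max\{1,r/\delta\}$.

For chains of integrators, the undamped costates are constant. If $\mathcal V$ is also fixed, then
$$
\frac{S(a,b)}{b-a}=\operatorname{dist}\Big(\frac1{b-a}\int_a^b v^{\rm ref}\,dt,\ \partial\mathcal V\Big).
$$
In this case (6) asks for a margin on the *mean* reference input only. The next result shows that such a margin is often automatic.

**Proposition 1.** *Let $(A,B)$ be stabilizable and let every $\mathcal V(t)$ contain the ball $|v|\le\rho$, with $\rho>0$. Put $M(t)=\sup\{|p(s)^\top\xi^{\rm ref}(s)|:0\le s\le t,\ \|p\|_\infty\le1\}$. There are $\delta,C>0$, depending only on $A,B,\rho$, such that every reference has slack $\delta$ on windows $C(1+M(t))$. In particular, bounded references have uniform slack.*

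*Proof:* Suppose $B^\top p$ vanishes on an interval. By analyticity, $p$ lies in the unobservable subspace of $(B^\top,A^\top)$, on which $A^\top$ is Hurwitz. If $p$ is undamped, this forces $p=0$. Compactness and shift invariance then give $\int_t^{t+1}|B^\top p|\ge c$ whenever $\|p\|_\infty=1$. Since $p^\top Bv^{\rm ref}=\frac d{dt}p^\top\xi^{\rm ref}$,
$$
\int_a^b h_t(B^\top p)\,dt\ge\rho\int_a^b|B^\top p|\,dt-\big[p^\top\xi^{\rm ref}\big]_a^b\ge\rho c\,(b-a-1)-2M(b).
$$
This has the form (7). ∎

### C. Lyapunov-based tools

Suppose that $A$ has no eigenvalue with positive real part. Choose coordinates with $A=\operatorname{diag}(A_0,A_-)$, where $A_0$ has its spectrum on the imaginary axis and $A_-$ is Hurwitz. This changes the slack by a bounded factor only. Let $B_0$ be the corresponding block of $B$.

If $S(a,b)>0$ on some interval, then $(A_0,B_0)$ is controllable. Otherwise, the Hautus test would give a nonzero undamped costate with $B^\top p\equiv0$.

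The linear gains below are computed from $(A_0,B_0)$ and act on that block of the error. If the block is absent, we take $v=v^{\rm ref}$. The Hurwitz block needs no separate analysis. Indeed, if $|w(t)|\le C|\eta(0)|e^{-cI(t)}$ with $I(0)=0$ and $0\le\dot I\le1$, variation of constants gives a bound of the same form for that block, after reducing $c$.

It is therefore enough to carry out the design under the following hypothesis.

**(H)** The spectrum of $A$ lies on the imaginary axis and $(A,B)$ is controllable.

Write $A^\top=A_s+N$ with $A_s$ semisimple, $N$ nilpotent and $A_sN=NA_s$. Then $e^{A_st}$ is bounded on $\mathbb R$. For $0<\alpha\le1$, define
$$
Q_\alpha=2\int_0^\infty e^{-\alpha t}e^{-At}BB^\top e^{-A^\top t}\,dt,\qquad P_\alpha=Q_\alpha^{-1},\qquad V_\alpha(\eta)=\eta^\top P_\alpha\eta .
$$

**Proposition 2.** *Under (H), $P_\alpha$ is nondecreasing in $\alpha$, and*
$$
A^\top P_\alpha+P_\alpha A-2P_\alpha BB^\top P_\alpha=-\alpha P_\alpha,\qquad \operatorname{tr}(B^\top P_\alpha B)=n\alpha/2. \tag{8}
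$$
*Moreover, with $C$ depending only on $(A,B)$,*
$$
P_\alpha\preceq C\alpha I,\qquad |NP_\alpha\eta|\le C\alpha\sqrt{\alpha V_\alpha(\eta)},\qquad P_\alpha\preceq CP_{\alpha/2}. \tag{9}
$$

*Proof:* Monotonicity and (8) are standard [13]. Monotonicity is visible in the integral. Differentiating the integrand gives $AQ_\alpha+Q_\alpha A^\top+\alpha Q_\alpha=2BB^\top$, which is the first identity. Multiplying by $P_\alpha$ and using $\operatorname{tr}A=0$ gives the second.

For $p\in\mathbb R^n$, let $\pi(t)=e^{-Nt}p$. This is a polynomial of degree less than $n$, and $|e^{-A^\top t}p|$ is comparable to $|\pi(t)|$ uniformly in $t$. By controllability,
$$
\int_t^{t+1}|B^\top e^{-A^\top s}p|^2ds\ge c|\pi(t)|^2 .
$$
Integrating over $t\in[0,1/\alpha]$ gives the first inequality in
$$
c\int_0^{1/\alpha}|\pi|^2dt\le p^\top Q_\alpha p\le C\int_0^\infty e^{-\alpha t}|\pi|^2dt,
$$
and the second is immediate. Now substitute $t=s/\alpha$ and use the equivalence of norms on polynomials of degree less than $n$. It follows that $\alpha\,p^\top Q_\alpha p$ is comparable to $\max_{[0,1/\alpha]}|\pi|^2$, and that
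$$
|\pi(0)|+\alpha^{-1}|\dot\pi(0)|+\max_{[0,2/\alpha]}|\pi|\le C\sqrt{\alpha\,p^\top Q_\alpha p}.
$$
The first term gives $Q_\alpha\succeq cI/\alpha$. The second, with $p=P_\alpha\eta$, gives the middle estimate in (9). The third gives $Q_{\alpha/2}\preceq CQ_\alpha$. ∎

## III. Explicit saturated tracking design

### A. Controller characterization

Consider the feedback
$$
v=\Pi_{\mathcal V(t)}\big(v^{\rm ref}(t)-\gamma B^\top P_\alpha\eta\big). \tag{10}
$$
It is admissible, measurable in $t$ and globally Lipschitz in $\eta$. With $y=B^\top P_\alpha\eta$, it reads $w=\Pi_{\mathcal W(t)}(-\gamma y)$. We use two properties:
$$
|w|\le\gamma|y|,\qquad -y^\top w\ge\zeta\,h_t(-y)-\frac{\zeta^2D^2}{2\gamma}\quad\text{for all }\zeta\in[0,1]. \tag{11}
$$
The first holds because the projection is nonexpansive and fixes $0$. For the second, note that $w$ maximizes $-\gamma y^\top z-|z|^2/2$ over $z\in\mathcal W(t)$. Compare it with $z=\zeta z^*$, where $z^*$ attains $h_t(-y)$.

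Taking $\zeta=0$ gives $y^\top w\le0$. By (8), $|y|^2\le n\alpha V_\alpha/2$. Thus, for every reference and every $\gamma>0$,
$$
\dot V_\alpha=-\alpha V_\alpha+2|y|^2+2y^\top w\le n\alpha V_\alpha. \tag{12}
$$
Without a margin, $V_\alpha$ can increase at a given instant. It nevertheless decreases over a window with slack.

**Proposition 3.** *Under (H), there is $c_0\in(0,1/(16n^2)]$, depending only on $(A,B)$, with the following property. Let $\delta>0$ and $L\ge1$, and suppose that $S(t,t+L)\ge\delta L$ whenever $[t,t+L]\subset[a,b]$. If*
$$
\gamma\ge\gamma_0:=\max\Big\{1,\frac{8\|B\|^2D^2}{\delta^2}\Big\},\qquad \gamma^{3/2}\alpha L\le c_0,\qquad \alpha V_\alpha(\eta(a))\le c_0\delta^2, \tag{13}
$$
*then (10) multiplies $V_\alpha$ by at most $e^{-\alpha L/2}$ over each window $[a+kL,a+(k+1)L]\subset[a,b]$, and*
$$
V_\alpha(\eta(t))\le e^{2n\alpha L}\,e^{-\alpha(t-a)/2}\,V_\alpha(\eta(a)),\qquad t\in[a,b]. \tag{14}
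$$

*Proof:* Constants in this proof depend only on $(A,B)$. Consider the first window. Let $V^0$ and $V^1$ be the values of $V_\alpha$ at its ends, and put $\nu=\sqrt{\alpha V^0}$ and $\beta=\|B\|$. Since $n\alpha L\le0.1$, (12) gives
$$
0.9\,V^1\le V_\alpha\le2V^0\quad\text{on the window.} \tag{15}
$$

*Approximation by an undamped costate:* By (8), $p=P_\alpha\eta$ satisfies
$$
\dot p=-A_sp+\big[-Np-\alpha p+P_\alpha B(2y+w)\big].
$$
From (9) and (15), $|p|\le C\nu$ and $|Np|\le C\alpha\nu$. By (9) and (11), the bracket has norm at most $C\gamma\alpha\nu$.

The bound on $Np(a)$ also gives $p_0\in\ker N$ with $|p(a)-p_0|\le C\alpha\nu$. The function $\bar p(t)=e^{-A_s(t-a)}p_0$ is an undamped costate. Variation of constants yields, on the window,
$$
|p-\bar p|\le\varepsilon\nu\quad\text{with }\varepsilon=C\gamma\alpha L,\qquad \mu:=\|\bar p\|_\infty\le C\nu .
$$
Applying the slack hypothesis to $-\bar p$ and integrating over the window, we obtain
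$$
\int|y|^2\le2\beta^2L(\mu^2+\varepsilon^2\nu^2),\qquad \int h_t(-y)\ge L(\delta\mu-D\beta\varepsilon\nu). \tag{16}
$$

*Dissipation over the window:* Choose $\zeta=8\beta^2\mu/\delta$. By (13), $\zeta\le C\sqrt{c_0}$, so $\zeta\le1$ when $c_0$ is small. Then (11) and (16) give
$$
-\frac1L\int y^\top w\ \ge\ 8\beta^2\mu^2-\frac{8\beta^3D}{\delta}\,\mu\,\varepsilon\nu-\frac{32\beta^4D^2}{\gamma\delta^2}\,\mu^2 .
$$
Since $\gamma\ge8\beta^2D^2/\delta^2$, the last subtracted term is at most $4\beta^2\mu^2$. By Young's inequality, the other is at most $2\beta^2\mu^2+\gamma\beta^2\varepsilon^2\nu^2$. The remaining $2\beta^2\mu^2$ cancels the corresponding term in (16). Hence
$$
2\int\big(|y|^2+y^\top w\big)\le2(2+\gamma)\beta^2\varepsilon^2\nu^2L\le Cc_0^2\,\alpha LV^0\le0.1\,\alpha LV^0
$$
for small $c_0$. Integrating the equality in (12) and using (15),
$$
V^1\le\frac{1+0.1\,\alpha L}{1+0.9\,\alpha L}\,V^0\le e^{-\alpha L/2}\,V^0 .
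$$
Condition (13) therefore holds at the start of the next window, and the argument repeats. On a final incomplete window we use (12), which gives (14). ∎

By (9), $\alpha V_\alpha(\eta)\le C\alpha^2|\eta|^2$. The following procedure can therefore always be completed for a reference with uniform slack.

> **Procedure 1.**
> 1. Find $\delta$ and a constant window $L$ for which (6) holds.
> 2. Choose $\gamma\ge\gamma_0$.
> 3. Given a bound on the initial error, reduce $\alpha$ until (13) holds.

### B. Implementation algorithm without prior knowledge of the slack

The constants in Procedure 1 depend on the future of the reference. The next algorithm does not need them.

> **Algorithm 1.** Set $j\leftarrow1$ and repeat the following round.
> 1. Set $\alpha\leftarrow2^{-j}$ and let $\gamma$ be the largest power of $2$ dividing $j$.
> 2. Record $V^{\rm old}\leftarrow V_\alpha(\eta)$ and apply (10) for a time $1/(2n\alpha)$.
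> 3. If now $V_\alpha(\eta)>e^{-1/(8n)}V^{\rm old}$, the round has *failed*: set $j\leftarrow j+1$.

As $j$ increases, $\gamma$ runs through $1,2,1,4,1,2,1,8,\dots$, so each value recurs with bounded gaps. We use this sequence because (13) bounds $\gamma$ from both sides.

**Theorem 1.** *Suppose that $A$ has no eigenvalue with positive real part and that the reference has slack $\delta$ on windows $\tau(t)=o(t)$. For every $R>0$ there are $C,c>0$, depending only on $A,B,D,\delta,\tau(\cdot),R$, such that Algorithm 1 gives*
$$
|\eta(t)|+|v(t)-v^{\rm ref}(t)|\le C\,|\eta(0)|\exp\Big(-c\int_0^t\frac{ds}{\tau(s)}\Big) \tag{17}
$$
*for all $t\ge0$ and $|\eta(0)|\le R$. Thus, from every initial state, the error decays faster than any power of $t$. It decays exponentially if the slack is uniform.*

*Proof:* By Section II-C, we may assume (H). Let $j(t)$ and $\alpha(t)$ be the current parameters, and let $U(t)=V_{\alpha(t)}(\eta(t))$.

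*Effect of the rounds:* By (12), $U$ grows by a factor of at most $e^{1/2}$ within any round. A successful round multiplies it by at most $e^{-1/(8n)}$. Raising $j$ does not increase $U$, since $P_\alpha$ is monotone.

By time $t$ there have been $j-1$ failed rounds and, say, $k$ successful ones, and $\int_0^t\alpha\le(j+k)/(2n)$. Hence
$$
U(t)\le e^{j/2-k/(8n)}U(0)\le\exp\Big(\frac58\,j(t)-\frac14\int_0^t\alpha(s)\,ds\Big)U(0). \tag{18}
$$
Since $e^{5/8}<2$, there is $j_0$, the same for all $|\eta(0)|\le R$, such that $\alpha U\le c_0\delta^2$ whenever $j\ge j_0$.

*Number of failures:* Fix a power of two $\gamma_*\ge\gamma_0$. Every index $j\equiv\gamma_*\pmod{2\gamma_*}$ uses $\gamma=\gamma_*$. Consider a round $[a,b]$ with such an index $j\ge j_0$, and put $L=\tau(b)$. By (6), every window of length $L$ in this round has slack at least $\delta L$.

If $\gamma_*^{3/2}2^{-j}L\le c_0$, then (14) shows that the round multiplies $U$ by at most
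$$
e^{2nc_0-1/(4n)}\le e^{-1/(8n)},
$$
so it succeeds. A failure at this index therefore requires $2^j<\gamma_*^{3/2}\tau(b)/c_0$.

If $j(t)\ge j_0+2\gamma_*$, one of the $2\gamma_*$ indices preceding $j(t)$ is of this kind, and it failed at some time $b\le t$. Since $\tau$ is nondecreasing and at least $1$, we conclude that
$$
2^{j(t)}\le C\tau(t)\qquad\text{for all }t\ge0. \tag{19}
$$

*Convergence:* Put $I(t)=\int_0^t ds/\tau(s)$. By (19), $\int_0^t\alpha\ge cI(t)$. Iterating the last estimate in (9) gives $|\eta|^2\le C^jU$, and (11) gives $|w|^2\le nj^2U$. Together with (18) and (19), these yield
$$
|\eta(t)|+|w(t)|\le C\,\tau(t)^C\,e^{-cI(t)}\,|\eta(0)| .
$$
Since $\tau(t)=o(t)$, we have $I(t)/\log t\to\infty$. The factor $\tau(t)^C$ is therefore absorbed by halving $c$. ∎

**Remark 1.** The estimates use the saturation only through (11). These inequalities also hold for $w=a(t)\Pi_{\mathcal V}(-\gamma y)$, where $a(t)\in[0,1]$, the fixed set $\mathcal V$ has $0$ in its interior, and $h_t$ is the support function of $a(t)\mathcal V$. Assume (H) and $\int_t^{t+L}a\ge a_0>0$ for all $t$. A nonzero $B^\top p$ has isolated zeros, so weak-$*$ compactness of the class of such signals gives uniform slack. Algorithm 1 thus globally stabilizes the saturated version of the systems in [8], [9], without knowing $L$, $a_0$ or the saturation levels.

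### C. Characterization of the trackable references

**Theorem 2.** *For any pair $(A,B)$ and any reference of (3), the following are equivalent.*

1. *For every $R>0$ there is $L>0$ such that, for every $t_0\ge0$ and $|\eta(t_0)|\le R$, some admissible input gives $|\eta(t_0+L)|\le1$. This input may depend on the entire future.*
2. *$A$ has no eigenvalue with positive real part, and the reference has uniform slack.*
3. *For every $R>0$ there are a constant matrix $K$ and $C,c>0$ such that $v=\Pi_{\mathcal V(t)}(v^{\rm ref}-K\eta)$ gives*
$$
|\eta(t)|\le Ce^{-c(t-t_0)}|\eta(t_0)|\qquad\text{for all } t\ge t_0\ge0,\ |\eta(t_0)|\le R. \tag{20}
$$

*When these hold, Algorithm 1 started at $t_0$ also satisfies (20) for every $R$, with suitable $C,c$. The algorithm itself depends only on $(A,B)$.*

*Proof:* The implication 3 ⇒ 1 is immediate. The implication 2 ⇒ 3 follows from Procedure 1, Proposition 3 and Section II-C. The last assertion follows from Theorem 1, since (6) with constant $\tau$ survives forward time shifts.

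Assume 1. Let $\ell^*A=s\ell^*$ with $|\ell|=1$. Then, wherever $\ell^*\eta\neq0$,
$$
\tfrac d{dt}|\ell^*\eta|\ge(\operatorname{Re}s)\,|\ell^*\eta|-\|B\|D .
$$
If $\operatorname{Re}s>0$, a large value of $|\ell^*\eta|$ can never decrease, which contradicts 1.

By finite dimensionality and shift invariance, there is $c_1>0$ with $|p(t)|\ge c_1\|p\|_\infty$ for all undamped costates and all $t$. Take the $L$ corresponding to $R=2/c_1$. Given $t_0$ and $\|p\|_\infty=1$, start from $\eta(t_0)=-2p(t_0)/|p(t_0)|^2$. The input supplied by 1 raises $p^\top\eta$ from $-2$ to at least $-1$. By (5), $S(t_0,t_0+L)\ge1$. Superadditivity now gives (6) with $\delta=1/(2L)$ and $\tau=\max\{1,L\}$. ∎

For stationary random data, uniformity is not needed. The next result allows, for example, bang-bang references with unbounded dwell times.

**Proposition 4.** *Suppose that $A$ has no eigenvalue with positive real part. Let $\mathcal W(t)=\mathcal W_0(\Theta_t\omega)$, where $\mathcal W_0$ is measurable and $\Theta$ is a measurable, ergodic, probability-preserving flow. Then exactly one of the following holds.*

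1. *Almost surely, Algorithm 1 drives every initial error to zero faster than any power of $t$.*
2. *Almost surely, there are arbitrarily small initial errors that no admissible input drives to zero, even with full preview.*

*Proof:* If $A$ is Hurwitz, the first alternative holds, so assume it is not. Suppose that $\bar S=\mathbb E\,S(0,L)>0$ for some integer $L$. By Birkhoff's theorem, almost surely,
$$
F(t):=\int_0^tS(s,s+L)\,ds=\bar St+o(t).
$$
Since $h_t\ge0$, Fubini's theorem gives $S(a,b)\ge(F(b-L)-F(a))/L$ for $b-a\ge L$. Thus (7) holds with $2\delta=\bar S/L$ and
$$
r(b)=\bar S+\frac2L\sup_{0\le t\le b}|F(t)-\bar St|=o(b).
$$
Theorem 1 gives the first alternative.

Otherwise, almost surely, $S(0,L)=0$ for all integers $L$. By compactness, there is an undamped costate with $\|p\|_\infty=1$ and $h_t(B^\top p(t))=0$ for almost all $t\ge0$. By (5), $p^\top\eta$ is nonincreasing under every admissible input. If it starts negative, $\eta$ cannot tend to zero. ∎

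When the slack is known, the time needed to enter a fixed neighborhood of the reference is within a constant factor of the minimum time for exact capture with preview. We use a sampled form of the gain scheduling in [15].

**Proposition 5.** *Assume (H) and slack $\delta$ on a constant window $L$. Set $\gamma=\gamma_0$ and $\alpha_0=c_0/(\gamma_0^{3/2}L)$. At each multiple of $L$, select in (10) the largest $\alpha\in\{2^{-j}\alpha_0:j\ge0\}$ with $\alpha V_\alpha(\eta)\le c_0\delta^2$. Suppose that some admissible input, with full preview, steers $\eta(0)$ to zero in time $t^*$. Then the feedback reaches $\alpha=\alpha_0$ by time $C\gamma_0t^*$, where $C$ depends only on $(A,B)$. From then on, (14) holds with $\alpha=\alpha_0$.*

*Proof:* By Proposition 3, each window multiplies $V_\alpha$ by at most $e^{-\alpha L/2}$, so $\alpha$ never decreases. By the last estimate in (9), a value $\alpha<\alpha_0$ is left within time $C/\alpha$. Summing over the levels, $\alpha_0$ is reached within time $C/\alpha(0)$.

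If $\alpha(0)=\alpha_0$, there is nothing more to prove. Otherwise, $\alpha'=2\alpha(0)$ fails the selection test at time $0$. If $\alpha't^*>1$, we are done. If $\alpha't^*\le1$, the identity $\eta(0)=-\int_0^{t^*}e^{-At}Bw\,dt$ and the Cauchy–Schwarz inequality give
$$
(p^\top\eta(0))^2\le2D^2t^*\,p^\top Q_{\alpha'}p\qquad\text{for all }p\in\mathbb R^n .
$$
Hence $V_{\alpha'}(\eta(0))\le2D^2t^*$. The failed test then gives $2D^2\alpha't^*>c_0\delta^2$, so $1/\alpha(0)\le C\gamma_0t^*$. ∎

Convexity can be dropped if a rapidly switching input is acceptable. The argument uses the extremal aiming rule of [16].

**Proposition 6.** *If the sets $\mathcal V(t)$ are compact but not necessarily convex, statements 1 and 2 of Theorem 2 remain equivalent. Under 2, for each $R$, estimate (20) is achieved by a causal controller depending only on $A,B,D,\delta,\tau,R$.*

*Proof:* The proof of 1 ⇒ 2 did not use convexity. Assume 2. Taking convex hulls leaves $h_t$ unchanged. By Theorem 1, there is $L$ such that Algorithm 1, applied to the convexified system, divides any error of norm at most $R$ by at least four in time $L$.

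On $[t_k,t_k+L]$, with $t_k=t_0+kL$, simulate this system online from $\eta(t_k)$, and call its solution $(\bar\eta,\bar w)$. If $\eta(t_k)=0$, apply $w=0$. Otherwise put $d=e^{-A(t-t_k)}(\eta-\bar\eta)$ and split the interval into $J$ equal pieces. On the piece starting at $s_i$, choose $w(t)\in\mathcal W(t)$ to minimize $d(s_i)^\top e^{-A(t-t_k)}Bw$, breaking ties lexicographically.

Because $\bar w(t)\in\operatorname{conv}\mathcal W(t)$, we have $d(s_i)^\top\dot d\le0$. Since $\dot d$ is bounded, $|d|^2\le|d(s_i)|^2+C/J^2$ on that piece. Therefore $|d|^2\le C/J$ on the whole interval. Choose $J$ so that $|\eta-\bar\eta|\le|\eta(t_k)|/4$. The error is then halved over each interval and is at most $C|\eta(t_k)|$ inside it, which gives (20). ∎

## IV. Application to the quadcopter and discussion

### A. Exact constraints and radial saturation

For (1), let $\eta_1$ and $\eta_2$ be the position and velocity errors. Direct integration gives
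$$
P_\alpha=\begin{bmatrix}\frac{\alpha^3}{2}I&\frac{\alpha^2}{2}I\\[2pt] \frac{\alpha^2}{2}I&\alpha I\end{bmatrix},\qquad B^\top P_\alpha\eta=\frac{\alpha^2}2\eta_1+\alpha\eta_2 .
$$
For $\alpha=0.75$ and $\alpha=1.25$, these are the matrices obtained numerically in [1].

**Proposition 7.** *Let the reference be any solution of (1) with inputs in $\mathcal U$, with the same yaw signal as the vehicle, and with $|\dot\sigma^{\rm ref}(t)|=o(t)$. Define $\mathcal V(t)$ by (2), with the square root replaced by $f_1\sin\theta^{\rm ref}(t)+f_3\cos\theta^{\rm ref}(t)$. Then Algorithm 1 is realized by inputs in $\mathcal U$ and tracks the reference from every initial state. Estimate (17) holds with $\tau(t)=C(1+\sup_{s\le t}|\dot\sigma^{\rm ref}(s)|)$. In particular, convergence is exponential if the reference speed is bounded.*

*Proof:* The set $\mathcal V(t)$ is convex, and its points satisfy (2) by the Cauchy–Schwarz inequality. It contains $v^{\rm ref}(t)$, where the linear expression equals the square root. At hover, $f=g\mathbf e_3$, all its inequalities are strict uniformly in $t$, since $T_{\max}>g$ and $\cos\theta^{\rm ref}\ge\cos\theta_{\max}>0$. Hence it contains a fixed ball around $v=0$.

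The undamped costates are the constants $(0,q)$, so $M(t)$ in Proposition 1 is the largest reference speed up to time $t$. Proposition 1 and Theorem 1 give the result. ∎

The assumption on the speed cannot be weakened to $O(t)$. If the reference climbs vertically at full thrust forever, a deficit in vertical velocity can never be recovered.

We next keep the radial saturation of [1] in place of the projection. Let $\mathcal V$ be fixed, compact and convex, with $0$ in its interior. Write
$$
\Gamma(v)=\inf\{s>0:v\in s\mathcal V\},\qquad \operatorname{sat}_\lambda(v)=v/\max\{1,\Gamma(v)\}.
$$
This map need not satisfy (11), so a different argument is required.

**Proposition 8.** *For $\ddot\sigma=v\in\mathcal V$, let the reference have slack $\delta$ on a constant window $L$. There is $\gamma_1$, depending only on $\mathcal V$ and $\delta$, such that for every $\gamma\ge\gamma_1$, every $R$, and all sufficiently small $\alpha$, the feedback*
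$$
v=\operatorname{sat}_\lambda\big(v^{\rm ref}-\gamma B^\top P_\alpha\eta\big)
$$
*satisfies (20).*

*Proof:* Constants in this proof depend only on $\mathcal V$ and $\delta$. We take $\gamma\ge1$ and use that $\Gamma$ is Lipschitz and comparable to $|\cdot|$. Put $x=\alpha\eta_1/2$, $z=-x-\eta_2$ and $k=\gamma\alpha$. The command is $v^{\rm ref}+kz$, and
$$
\dot x=-\tfrac\alpha2(x+z),\qquad \dot z=\tfrac\alpha2(x+z)-w .
$$
Since $\Gamma(v^{\rm ref}+kz)\le1+k\Gamma(z)$, the scaling factor $\lambda$ lies in $[1/(1+k\Gamma(z)),1]$. Thus
$$
w=\lambda k\big(z-\zeta\,\Gamma(z)\,v^{\rm ref}\big)\quad\text{for some }\zeta(t)\in[0,1], \tag{21}
$$
and $|w|\le Ck|z|$.

Consider a window of length $L$, and use superscripts $0$ and $1$ for values at its ends. For $kL\le1$, Gronwall's inequality gives, on the window,
$$
|x|+|z|\le C(|x^0|+|z^0|),\qquad |z-z^0|\le\Delta:=C(kL|z^0|+\alpha L|x^0|).
$$
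Suppose for now that $k\Gamma(z)\le1$ on the window, so that $\lambda\ge1/2$.

Choose $q$ with $\max_{v\in\mathcal V}q^\top v=1$ and $q^\top z^1=\Gamma(z^1)$. Then $c\le|q|\le C$, and $0\le\Gamma(z)-q^\top z\le C\Delta$ on the window. Also $1-q^\top v^{\rm ref}=h_t(q)\in[0,C]$, so
$$
1-\zeta q^\top v^{\rm ref}\ge\min\{1,h_t(q)\}\ge c\,h_t(q).
$$
By (21), $q^\top w\ge ck\,h_t(q)\,\Gamma(z^0)-Ck\Delta$.

Now integrate the equations for $q^\top z$ and $x$, using $\int h_t(q)\,dt\ge\delta L|q|$ and $q^\top z^0\le\Gamma(z^0)$. For small $kL$, there are constants $c_2,C_2>0$ with
$$
\begin{aligned}
\Gamma(z^1)&\le(1-c_2\gamma\alpha L+C_2\alpha L)\,\Gamma(z^0)+C_2\alpha L\,|x^0|,\\
|x^1|&\le(1-\alpha L/4)\,|x^0|+C_2\alpha L\,\Gamma(z^0).
\end{aligned}
$$
If $c_2\gamma\ge1+C_2+8C_2^2$, the function $U=\Gamma(z)+8C_2|x|$ satisfies $U^1\le(1-\alpha L/8)U^0$.

Initially $U\le CR$, and $\Gamma(z)\le CU^0$ on each window. For small $\alpha$, the assumption $k\Gamma(z)\le1$ therefore holds on every window by induction. This proves (20). ∎

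By Theorem 2, uniform slack is also necessary for (20) to be achievable for every $R$. With feedforward and suitable gains, the controller of [1] thus tracks, semi-globally, every reference that any controller can track uniformly on the same convex set.

### B. Limits of causal tracking

The condition $\tau(t)=o(t)$ in Theorem 1 cannot be replaced by linear growth, however small the slope.

**Proposition 9.** *Consider the planar double integrator with the zero reference, and fix $\kappa\in(0,1]$. There is $\delta>0$ with the following property. For every causal controller and every initial state with nonzero velocity, there is a signal of segments $\mathcal V(t)$ with slack $\delta$ on windows $1+\kappa t$ under which the error is unbounded. With preview, the same signal allows every initial error to be steered to zero in finite time.*

*Proof:* Put $\epsilon=\kappa/8$, $t_k=(1+\epsilon)^k-1$ and $I_k=[t_k,t_{k+1})$. Choose $\chi\in(0,\pi/4]$ with $(1+\epsilon)\cos\chi>1$.

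We build the signal inductively, which is possible because $\eta(t_k)$ is determined by the signal before $t_k$. Consider the two lines at angles $\pm\chi$ from the line orthogonal to $\eta_2(t_k)$. At least one makes an angle of at least $\chi$ with the line used on $I_{k-1}$; for $k=0$, take either. Let the unit vector $d_k$ span it, and set $\mathcal V(t)=[-d_k,d_k]$ on $I_k$.

*Divergence:* The velocity component orthogonal to $d_k$ is constant on $I_k$ and has size $|\eta_2(t_k)|\cos\chi$. Hence $|\eta_2(t_k)|\ge|\eta_2(0)|\cos^k\chi>0$, and
$$
|\eta_1(t_{k+1})-\eta_1(t_k)|\ge\epsilon(1+\epsilon)^k\cos^{k+1}\!\chi\;|\eta_2(0)|\longrightarrow\infty .
$$

*Slack:* For a unit vector $q$,
$$
|q^\top d_k|+|q^\top d_{k+1}|\ge|\det(d_k,d_{k+1})|\ge\sin\chi .
$$
The slack on $I_k\cup I_{k+1}$ is therefore at least $(\sin\chi)/3$ times its length. The pairs $I_{2i}\cup I_{2i+1}$ contained in $[a,b]$ cover all of it except a length of at most $4\epsilon(1+b)$. If $b-a\ge1+\kappa b$, they cover at least half of it. Thus (6) holds with $\delta=(\sin\chi)/6$.

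*Steering with preview:* Apply zero input until $t_k$, and decompose the state in the uniformly independent directions $d_k,d_{k+1}$. The two components are scalar double integrators, actuated on $I_k$ and $I_{k+1}$ respectively. Each starts its interval with position $O(t_k)$ and velocity $O(1)$, and that interval has length comparable to $t_k$. An input affine in time and of size $O(1/t_k)$ brings the component to rest at zero. This input is admissible for large $k$. ∎

## V. Conclusion

For linear plants with bounded convex input sets, uniform tracking from errors of any size is possible exactly when there is no exponentially unstable mode and the reference has uniform slack. One saturated linear feedback with a plant-dependent switching rule tracks all such references without preview. For the translational quadcopter model, this covers every feasible trajectory of bounded speed.

The constants obtained for Algorithm 1 are conservative, so Procedure 1 or Proposition 5 is preferable when the slack is known. No simulations or experiments are reported here. Attitude dynamics, state-dependent input sets, and local tracking for exponentially unstable plants are not covered.

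## References

[1] H.-T. Do, F. Blanchini and I. Prodan, "A flatness-based saturated controller design for a quadcopter with experimental validation," arXiv:2303.18021, 2023.

[2] A. R. Teel, "Global stabilization and restricted tracking for multiple integrators with bounded controls," *Systems Control Lett.*, vol. 18, pp. 165–171, 1992.

[3] Z. Lin, A. A. Stoorvogel and A. Saberi, "Output regulation for linear systems subject to input saturation," *Automatica*, vol. 32, pp. 29–47, 1996.

[4] A. R. Teel and N. Kapoor, "The $L_2$ anti-windup problem: its definition and solution," in *Proc. European Control Conf.*, 1997.

[5] L. Martins, C. Cardeira and P. Oliveira, "Robust global position and heading tracking on SE(3) via saturated hybrid feedback," arXiv:2603.18069, 2026.

[6] R. F. Brammer, "Controllability in linear autonomous systems with positive controllers," *SIAM J. Control*, vol. 10, pp. 339–353, 1972.

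[7] W. E. Schmitendorf and B. R. Barmish, "Null controllability of linear systems with constrained controls," *SIAM J. Control Optim.*, vol. 18, pp. 327–345, 1980.

[8] Y. Chitour and M. Sigalotti, "On the stabilization of persistently excited linear systems," *SIAM J. Control Optim.*, vol. 48, pp. 4032–4055, 2010.

[9] A. Chaillet, Y. Chitour, A. Loría and M. Sigalotti, "Uniform stabilization for linear systems with persistency of excitation: the neutrally stable and the double integrator cases," *Math. Control Signals Systems*, vol. 20, pp. 135–156, 2008.

[10] J. E. Littlewood, *A Mathematician's Miscellany*. Methuen, 1953.

[11] F. Blanchini and S. Miani, "Any domain of attraction for a linear constrained system is a tracking domain of attraction," *SIAM J. Control Optim.*, vol. 38, pp. 971–994, 2000.

[12] A. Saberi, Z. Lin and A. R. Teel, "Control of linear systems with saturating actuators," *IEEE Trans. Automat. Control*, vol. 41, pp. 368–378, 1996.

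[13] B. Zhou, G. Duan and Z. Lin, "A parametric Lyapunov equation approach to the design of low gain feedback," *IEEE Trans. Automat. Control*, vol. 53, pp. 1548–1554, 2008.

[14] M. Fu and B. R. Barmish, "Adaptive stabilization of linear systems via switching control," *IEEE Trans. Automat. Control*, vol. 31, pp. 1097–1103, 1986.

[15] A. Megretski, "$L_2$ BIBO output feedback stabilization with saturated control," in *Proc. 13th IFAC World Congress*, 1996.

[16] N. N. Krasovskii and A. I. Subbotin, *Game-Theoretical Control Problems*. Springer, 1988.
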